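# The instance-wise query complexity of heavy hitter estimation with a pairwise oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oracle holds i.i.d. samples from an unknown distribution and reveals only whether two chosen samples are equal. The task is to find, with error probability at most $\delta$, one sample of every element whose probability exceeds $\gamma\le 1/2$. The upper and lower bounds of Sarmasarkar, Reddy and Karamchandani for this task can differ by a factor of $\log(1/\delta)/\gamma$. We improve both. For every distribution and every alphabet size, known or unknown, we determine the optimal expected number of queries up to an absolute constant once $\delta$ is below a mild explicit threshold. For every $\delta\le 1/100$ we determine it up to a logarithmic factor. The lower bound holds for arbitrary adaptive comparisons. The result also shows how much knowledge of the alphabet size is worth: it caps one term of the complexity at a coupon-collector time.

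## I. INTRODUCTION

It is often easier to decide whether two items belong to the same category than to name the category of either. Suppose that items are drawn at random from a population, and that only the categories holding more than a fraction $\gamma$ of it are of interest. How many comparisons are needed to find them?

Sarmasarkar, Reddy and Karamchandani [1] posed this question and called the pairwise oracle QM2. Let $p_1\ge\dots\ge p_k$ be the probabilities of the categories. Put $L=\log(1/\delta)$ and $w_i=1/d(p_i\|\gamma)$, where $d$ is the binary Kullback–Leibler divergence. The upper bound in [1, Theorem 3] is at least of order

$$L\sum_{i\le q}\max\{w_i,1/\gamma\},\qquad q\asymp\min\{k,\log(k/\delta)/\gamma\}. \tag{1}$$

The lower bound in [1, Theorem 4] is of order $L\max_i w_i$. That paper asks for a lower bound that matches more generally, and whether the dependence on $k$ is needed. It also proves a lower bound of order $L\sum_i w_i$ for a bandit variant, which its authors expect to behave like QM2.

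We show that the optimal query complexity is

$$\sum_{l=1}^{K}\Big(\sum_{i\ge l}p_i\Big)\Big(L\,w_{(l)}+\min\Big\{\frac L\gamma,\,N\Big\}\Big). \tag{2}$$

Here $w_{(l)}$ is the $l$-th largest of the $w_i$, and $K=\lceil\sum_i\min\{1,p_i/\gamma\}\rceil\le\lceil1/\gamma\rceil$. The quantity $N$ measures the number of samples needed to see all $k$ elements, and is infinite when $k$ is unknown. Expression (2) is a lower bound for all $\delta\le1/100$. A single estimator attains it as soon as, in addition, $\delta\le 1/(K\log(3+w_{(1)}))$. Both statements hold up to absolute constants.

Compared with (1), the number of terms no longer grows with $k$ or $1/\delta$, and each term is discounted by a tail probability. The saving can be quadratic, from $L^2/\gamma^2$ to $L/\gamma$. The bandit expression $L\sum_iw_i$ can be either too large or too small by a power of $1/\gamma$. We treat the noiseless oracle and $\gamma\le1/2$, which includes every threshold that allows more than one heavy hitter.

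### A. Related Work

To our knowledge, [1] contains the best previous bounds for this problem. Shah et al. [2] obtained bounds with a similar gap for mode estimation. Full clustering with noisy pairwise queries is studied in [3], [4].

Sorting with equality tests is studied in [5], [6], [7]. Devanny, Goodrich and Jetviroj [6] bound the cost of fully classifying i.i.d. samples by a sum of truncated ranks. The mean of a truncated rank is our function $c$ below. They also prove worst-case lower bounds by separating elements of low and high degree in the comparison graph, a distinction we use in Lemma 6.

Our estimator repeatedly applies the frequent-elements algorithm of Misra and Gries [8]. Bounds for that algorithm in terms of tail counts appear in [9]. Like [1], we use the confidence bounds of [10] and the change of measure of [11].

The main new step is a way to control arbitrary adaptive comparisons. We rerun the estimator with one sample replaced by a symbol that matches nothing. This one experiment accounts both for the queries spent on that sample and for the information it supplies.

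## II. PROBLEM FORMULATION

Fix $k\in\{2,3,\dots\}\cup\{\infty\}$, $0<\gamma\le1/2$ and $0<\delta\le1/100$. An *instance* is a distribution $P=(p_i)$ on the label set $[k]$ with no $p_i$ equal to $\gamma$. Zero masses are allowed, and $k=\infty$ models an unknown alphabet. Label $i$ is *heavy* if $p_i>\gamma$ and *light* otherwise.

Let $X_1,X_2,\dots$ be i.i.d. with law $P$. A query is a pair $s\ne s'$, and its answer is positive if and only if $X_s=X_{s'}$. An estimator knows $k,\gamma,\delta$, may be randomized, and may adaptively compare any pairs. Its output is a set of sample indices. The output is *correct* if it contains exactly one sample of each heavy label and nothing else.

The estimator is *$\delta$-true* if, on every instance, it stops with a correct output with probability at least $1-\delta$. We write $Q$ for its number of queries.

Answers do not depend on the names of labels, so we assume $p_1\ge p_2\ge\cdots$. Let $m$ be the number of heavy labels, and define

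$$T_l=\sum_{i\ge l}p_i,\qquad c(a)=\sum_{l\le a}T_l=\mathbb E\min\{X_1,a\},\qquad \kappa=\sum_i\min\{1,p_i/\gamma\},\qquad K=\lceil\kappa\rceil .$$

Then $\kappa\ge1$ and $m\le K\le k$. The function $c$ is nondecreasing, $c(a)/a$ is nonincreasing, and $c(a+b)\le c(a)+b$. With $w_{(l)}$ as above, put

$$H=\sum_{l\le K}T_l\,w_{(l)},\qquad B=c(K),\qquad N=\max_{1\le r\le k}\frac{\log(1+r)}{p_{k+1-r}},$$

where $N=\infty$ if $k=\infty$ or $p_k=0$. Finally, let

$$F(x)=xH+B\min\{x/\gamma,N\},\qquad L=\log\frac1\delta,\qquad \Lambda=L+\log K+\log\log(3+w_{(1)}).$$

Thus (2) equals $F(L)$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide only absolute constants.

## III. QM2 THRESHOLD ESTIMATOR

### A. Algorithm

*High-level description.* The estimator first finds candidates that include every heavy label. It then tests them against $\gamma$ on batches of doubling size. In every batch it begins by removing the most common labels, even those already classified. Most samples therefore leave after a few comparisons, which produces the factors $T_l$.

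*Detailed description.* A batch of $n$ fresh samples is *peeled* in rounds $j=0,1,\dots$. Let $R_j$ be the number of samples left before round $j$. The round makes two passes over them.

The first pass is the Misra–Gries algorithm with $r=2^j$ counters. It holds at most $r$ samples, each with a positive counter, and compares each arriving sample with those held. A match increments the corresponding counter. If there is no match and there is room, the new sample is held with counter $1$. Otherwise all counters are decremented and those reaching zero are dropped.

Each decrement step cancels $r+1$ samples with distinct labels. So every label occurring more than $R_j/(r+1)$ times is held at the end, and all labels are held if there are at most $r$ of them.

The second pass compares every remaining sample with those held and removes the matches into bins. Each bin contains all samples of one label in the batch. The round costs at most $2^{j+1}R_j$ queries.

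Peeling gives three subroutines, each using a fresh batch of size $n$.

- **ALL**$(n)$ peels until nothing is left. It returns one index from each bin.
- **FREQUENT**$(n)$ sets $\theta=\gamma n/2$ and peels until it has completed a round with $R_j\le2^j\theta$. It returns one index from each bin of size at least $\theta$. These represent exactly the labels occurring at least $\theta$ times.
- **COUNT**$(A,n)$ takes a set $A$ of indices with distinct labels and runs rounds $0,\dots,\lceil\log_2|A|\rceil$. It then compares each index of $A$ with one member of each bin and with every leftover sample. This gives the exact frequency $\hat p_s$ in the batch of the label of each $s\in A$.

**Algorithm 1: REFINE$(A_0,n_0)$.** Set $A=A_0$. For stages $j=1,2,\dots$, while $A\neq\emptyset$:

1. Put $n_j=2^jn_0$ and $\beta_j=\log(16|A_0|j^2/\delta)$, and run COUNT$(A,n_j)$.
2. Remove from $A$ each $s$ with $n_j\,d(\hat p_s\|\gamma)>\beta_j$. Accept such an $s$ if $\hat p_s>\gamma$.

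Return the accepted indices.

**Algorithm 2: Estimator for QM2.** Run the following threads on disjoint samples, alternating their queries, and return the first output produced.

- *Thread I.* For $n=2^j\lceil16L/\gamma\rceil$, $j=0,1,\dots$, set $A_0=\text{FREQUENT}(n)$. As soon as $\gamma n\ge16\log(4(|A_0|+1)/\delta)$, output REFINE$(A_0,n)$.
- *Thread II (only if $k<\infty$).* For $n=2,4,8,\dots$, set $A_0=\text{ALL}(n)$. As soon as $|A_0|=k$, output REFINE$(A_0,n)$.

**Lemma 1.** *Algorithm 2 is $\delta$-true.*

### B. Query Complexity Analysis

**Theorem 1.** *On every instance, Algorithm 2 satisfies*
$$\mathbb E Q\lesssim F(\Lambda).$$
*Moreover, $Q\lesssim\Lambda(H+B/\gamma)$ with probability at least $1-\delta$.*

The next two theorems show that both terms of $F$ are necessary. The first term is the cost of deciding on which side of $\gamma$ the labels lie.

**Theorem 2.** *On every instance, every $\delta$-true estimator satisfies*
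$$\mathbb E Q\ge\frac H{70}\log\frac1{24\delta}.$$

The second term is the cost of making sure that no heavy label was missed. Roughly, an estimator must either classify $L/\gamma$ samples or locate all $k$ labels.

**Theorem 3.** *On every instance, every $\delta$-true estimator satisfies*
$$\mathbb E Q\gtrsim B\min\{L/\gamma,N\}.$$

Since $\log(1/(24\delta))\ge0.3L$ and $F(\Lambda)\le(\Lambda/L)F(L)$, these results combine as follows.

**Corollary 1.** *Let $Q^*(P)$ be the infimum of $\mathbb E_PQ$ over all $\delta$-true estimators. Then*
$$F(L)\lesssim Q^*(P)\lesssim\frac\Lambda L\,F(L).$$
*If $\delta\le1/(K\log(3+w_{(1)}))$, then $Q^*(P)\asymp F(L)$, and Algorithm 2 attains this order without knowing $P$.*

*Remark.* Thread I never uses $k$, and the bound $\Lambda(H+B/\gamma)$ holds for it alone. So the factor $\log k$ in [1] is unnecessary. Knowing $k$ helps by more than a constant only when all $k$ labels have positive mass, in the regime where Corollary 1 is tight.

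*Remark.* Some restriction on $\delta$ is needed for $Q^*\asymp F(L)$. For the uniform distribution and $\gamma=1/(5k)$ we have $F(L)\lesssim k^2L$, whereas Case 1 in the proof of Theorem 3 gives $Q^*\gtrsim k^2\log k$. For $\delta$ above the threshold in Corollary 1, we determine $Q^*$ only within the factor $\Lambda/L$.

## IV. EXAMPLES

Let $\gamma$ be small, with $a=\gamma^{-1/2}$ an integer. Let $0<\Delta\le\gamma$ and $0\le\varepsilon\le\gamma/2$, and take $L\ge\log(1/\Delta)$, so that $\Lambda\asymp L$ below. Consider four instances.

- (a) The uniform distribution on $k\ge L/\gamma$ labels.
- (b) One label of mass $1-\sqrt\gamma$, with the rest spread evenly over $k-1\ge L/\gamma$ labels.
- (c) $k=a+1$, with $a$ labels of mass $\gamma+\Delta$ and one label holding the rest.
- (d) $k=a+1$, with one label of mass $\varepsilon$ and $a$ labels sharing the rest equally.

| | $B$ | $H$ | Lower bound of [1] | Expression (1) | Optimal order |
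|---|---|---|---|---|---|
| (a) | $1/\gamma$ | $1/\gamma^2$ | $L/\gamma$ | $L^2/\gamma^2$ | $L/\gamma^2$ |
| (b) | $1$ | $1/\gamma$ | $L/\gamma$ | $L^2/\gamma^2$ | $L/\gamma$ |
| (c) | $1$ | $\gamma/\Delta^2$ | $L\gamma/\Delta^2$ | $aL\gamma/\Delta^2$ | $L\gamma/\Delta^2$ |
| (d) | $a$ | $1/\gamma$ | $L/\gamma$ | $aL/\gamma$ | $L/\gamma+a\min\{L/\gamma,1/\varepsilon\}$ |

In (a), neither earlier bound is tight. The expression $L\sum_iw_i$ is too large by a factor of order $a$ in (c), and too small by the same factor in (d) with $\varepsilon=0$. In (d) with $\varepsilon=\gamma/2$ and $L\ge a$, the optimal order is $L/\gamma$. It rises to $aL/\gamma$ if one label of mass zero is added to the alphabet.

## V. PROOFS

### A. Elementary bounds

Let $\psi(x,y)=x\log(x/y)-x+y$, so that $d(x\|y)=\psi(x,y)+\psi(1-x,1-y)$. Taylor's theorem and the $\chi^2$ bound on divergence give

$$\frac{(x-y)^2}{2\max\{x,y\}}\le\psi(x,y)\le\frac{(x-y)^2}{2\min\{x,y\}},\qquad d(p\|\gamma)\le\frac{2(p-\gamma)^2}{\gamma}. \tag{3}$$

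We have $\psi(y(1+v),y)=yv^2f(v)$, where $f(v)=\int_0^1\frac{1-t}{1+tv}\,dt$ is decreasing with $f(-1)=1$ and $f(0)=1/2$. Hence $f(v/2)\ge f(v)/2$ for $v\ge-1$, and

$$d\big(\tfrac{p+\gamma}2\,\big\|\,\gamma\big)\ge d(p\|\gamma)/8. \tag{4}$$

Put $\nu_0=1/\max\{\gamma,p_k\}$, with $p_\infty=0$. For $l\le K$ we have $T_l\ge\gamma(\kappa-l+1)$ and $T_l\ge(K-l+1)p_k$. Summing gives $B\ge\gamma\kappa^2/2$ and $B\ge p_kK^2/2$, so $K^2\le8\nu_0B$. Since $c(a)\ge aB/K$ for $a\le K$,

$$a^2\le8\nu_0\,c(a)\le 8c(a)/\gamma\qquad(a\le K). \tag{5}$$

If $N<\infty$ and $x\ge2$, then

$$\sum_ie^{-xNp_i}\le\sum_{r\ge1}(1+r)^{-x}\le3\cdot2^{-x}. \tag{6}$$

We use two standard concentration inequalities. By Chernoff's bound, an empirical frequency of $n$ trials with mean $p$ lies at or beyond $z$, as seen from $p$, with probability at most $e^{-nd(z\|p)}$. By Bernstein's inequality, a sum of independent variables in $[0,K]$ is at most twice its mean plus $O(KL)$ with probability at least $1-\delta/4$. Note that $KL\lesssim LB/\gamma$ by (5).

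### B. Proof of Lemma 1

By Chernoff's bound, REFINE decides a given index wrongly in stage $j$ with probability at most $e^{-\beta_j}$. So each call errs with probability at most $\sum_j\delta/(16j^2)\le\delta/8$.

Thread II passes all labels to REFINE. Suppose Thread I omits a heavy label, and let $l$ be the smallest one omitted. Then $|A_0|\ge l-1$. So $l$ had frequency below $\gamma/2$ in a batch with $\gamma n\ge16\log(4l/\delta)$. For fixed $l$ and $n$ this has probability at most $e^{-\gamma n/8}$. Summing over the doubling values of $n$ and over $l$ gives at most $\sum_l2(\delta/4l)^2\le\delta/4$.

The total error probability is at most $\delta/2$. Thread I reaches REFINE because $|A_0|\le2/\gamma$, and REFINE stops almost surely by Lemma 3 below. ∎

### C. Proof of Theorem 1

We first bound the cost of one batch, and then the cost of REFINE. For a batch of size $n$, let $V_a$ count its samples with label greater than $a$. Put
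$$G(a)=\sum_{0\le b<a}V_b=\sum_s\min\{X_s,a\},\qquad\text{so that }\ \mathbb EG(a)=nc(a).$$

**Lemma 2.** *ALL costs $O(G(k))$ queries, COUNT with $|A|=a$ costs $O(G(a)+a^2)$, and FREQUENT costs $O(G(K)+V_m^2/(\gamma n))$.*

*Proof.* Let $x_j=2^jR_j$, so round $j$ costs at most $2x_j$. Every label surviving that round occurs at most $R_j/2^j$ times. Hence, for every integer $b\ge0$,

$$R_{j+1}\le V_b+bR_j/2^j. \tag{7}$$

Taking $b=\lfloor2^{j-2}\rfloor$ gives $x_{j+1}\le x_j/2+2^{j+1}V_{\lfloor2^{j-2}\rfloor}$. The last term is at most $8G(1)$ for $j\le2$, and at most $16\sum_{2^{j-3}\le b<2^{j-2}}V_b$ for $j\ge3$. Therefore

$$\sum_{j\le J}x_j\lesssim G(2^J). \tag{8}$$

Note that $G(2a)\le2G(a)$. ALL ends by round $\lceil\log_2k\rceil$, which proves its bound. COUNT ends peeling at round $J=\lceil\log_2a\rceil$ with fewer than $4a$ bins. Its final comparisons cost at most $4a^2+x_J$.

For FREQUENT, let $J$ be least with $2^J\ge8K$. Rounds up to $J$ cost $O(G(K))$ by (8). If $j\ge J$ and round $j+1$ is run, then $R_j>2^j\theta$, and (7) with $b=m$ gives
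$$x_{j+1}\le x_j/4+2^{j+1}V_m.$$
If $V_m\le R_j/8$, the right side is at most $x_j/2$. Otherwise $2^j<8V_m/\theta$. In both cases
$$x_{j+1}\le x_j/2+2^{j+1}V_m\mathbf 1\{2^j<8V_m/\theta\}.$$
Summing over the rounds that are run gives $\sum_{j>J}x_j\le x_J+64V_m^2/\theta$. ∎

**Lemma 3.** *Fix $A_0$, its distinct labels, and an integer $n_0\ge1$. Let $M=\max\{1,|A_0|/K\}$. The expected cost of REFINE$(A_0,n_0)$ is*
$$\lesssim M^3\big[F(\Lambda)+n_0B+\nu_0B\log_+(\nu_0/n_0)\big].$$
*If $n_0\ge1/\gamma$, its cost is $\lesssim M^3[\Lambda(H+B/\gamma)+n_0B]$ with probability at least $1-\delta/2$.*

*Proof.* Put $\nu=\min\{\Lambda/\gamma,N\}$ and $\Lambda'=\Lambda+\log M$. Give label $i$ the deadline $t_i=C_1(\Lambda'w_i+\nu)$, where $C_1\ge64$ is a large absolute constant. Let $t_{(l)}$ be the $l$-th largest deadline.

Suppose $n_j\ge t_i$, and put $y=n_j/w_i\ge C_1\Lambda'$. Then $j\le\log_2n_j\le2\log_2y\cdot\log_2(3+w_{(1)})$. So $\beta_j\lesssim\Lambda'+\log y$, and $y/8>\beta_j$ when $C_1$ is large.

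By (4), an active label $i$ is therefore removed in stage $j$ unless its frequency is on the $\gamma$ side of $(p_i+\gamma)/2$. By Chernoff's bound and (3), this has probability at most

$$\exp\Big(-\frac{n_j(p_i-\gamma)^2}{8\max\{p_i,\gamma\}}\Big)\le\begin{cases}e^{-n_j/(32w_i)},&p_i\le2\gamma,\\ e^{-n_jp_i/32},&p_i>2\gamma.\end{cases} \tag{9}$$

Call $i$ *late* in stage $j\ge2$ if it is active there although $n_{j-1}\ge t_i$. For stage $j$, define:

- $a_j$, the number of active labels, and $\bar a_j=\min\{a_j,K\}$;
- $u_j$, the number of late labels of mass at most $2\gamma$;
- $I_j$, the indicator that some label of mass above $2\gamma$ is late;
- $b_j=\#\{l\le K:t_{(l)}>n_{j-1}\}$ for $j\ge2$, and $b_1=K$.

Then $c(\bar a_j)\le c(b_j)+u_j+BI_j$. We sum each term with weight $n_j$. First,

$$\sum_jn_jc(b_j)\le2n_0B+4\sum_{l\le K}T_lt_{(l)}\lesssim n_0B+\Lambda'H+\nu B. \tag{10}$$

Second, for $n_j\ge t_i$ the first bound in (9) is at most $e^{-\Lambda'}e^{-n_j/(64w_i)}$. Hence
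$$\sum_jn_j\mathbb Eu_j\lesssim|A_0|e^{-\Lambda'}w_{(1)}\le H.$$
Third, $\sum_{i\le m}e^{-x\nu p_i}\le3\cdot2^{-x}$ for $x\ge2$. This follows from (6) if $\nu=N$, and from $m\le K$ if $\nu=\Lambda/\gamma$. Hence
$$\sum_jn_j\mathbb EI_j\le\sum_{j:\,n_j\ge C_1\nu}6n_j2^{-n_j/(32\nu)}\lesssim\nu.$$

Since $a_j\le M\bar a_j$, Lemma 2 and (5) bound the conditional expected cost of stage $j$ by $O(M^2(n_j+\nu_0)c(\bar a_j))$. The term $\nu_0$ matters only in the $O(\log_+(\nu_0/n_0))$ stages with $n_j<\nu_0$, where $c(\bar a_j)\le B$. As $\Lambda'\le M\Lambda$, the first claim follows.

For the second claim, use the same deadlines with $\nu=\Lambda/\gamma$. By (9), some label is ever late with probability at most $2|A_0|e^{-2\Lambda'}+2me^{-2\Lambda}\le\delta/4$. If none is, then $a_j\le Mb_j$ for all $j$. The cost is then
$$\lesssim M^2\sum_j\big(G_j(b_j)+b_j^2\big),$$
where $G_j$ refers to batch $j$, drawn whether or not it is used. By (5), $b_j^2\le8n_jc(b_j)$. The $b_j$ are deterministic, so Bernstein's inequality applies to $\sum_jG_j(b_j)$. Now (10) finishes the proof. ∎

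*Proof of Theorem 1.* The cost of Algorithm 2 is at most one more than twice the cost of either thread.

*Thread I.* Draw all its search batches in advance, and let $Y$ be the supremum of $V_m/(\gamma nK)$ over them. In each batch $V_m$ is binomial with mean $nT_{m+1}\le\gamma nK$. For $y\ge8$, the Chernoff bound $\mathbb P(V_m\ge x)\le(e\,\mathbb EV_m/x)^x$ gives
$$\mathbb P(Y>y)\le\sum_{j\ge0}e^{-16Ly2^j}\le2\delta^{16y}.$$
Thus each fixed moment of $Y$ is bounded by an absolute constant.

FREQUENT always returns at most $m+V_m/\theta\le(1+2Y)K$ indices. So REFINE is called with $M\le1+2Y$ and $1/\gamma\le n_0\lesssim(1+Y)\Lambda/\gamma$.

By Lemma 2 and (5), the search costs $O(\sum G(K)+Y^2n_0B)$, where the sum is over the batches used. Each batch is independent of the decision to use it, so $\mathbb E\sum G(K)\le2B\,\mathbb En_0$. With Lemma 3, the expected cost of Thread I is $\lesssim\Lambda(H+B/\gamma)$.

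With probability at least $1-\delta/4$ we have $Y\le8$. The search then uses only batches from a fixed collection of total size $O(\Lambda/\gamma)$. Bernstein's inequality for that collection and the second claim of Lemma 3 give the high-probability statement.

If $\Lambda/\gamma\le N$, then $\Lambda(H+B/\gamma)=F(\Lambda)$. If $k>2K$, there are at least $K$ light labels, and each has $w_i\ge1/(2\gamma)$ by (3). Then $H\ge B/(2\gamma)$, and Thread I again suffices.

*Thread II.* It remains to treat $N<\Lambda/\gamma$ and $k\le2K$. By (6), a batch of size $n\ge2N$ misses some label with probability at most $3\cdot2^{-n/N}$. So $\mathbb En_0\lesssim N$, and by Lemma 2 the search has expected cost $\lesssim Nc(k)\le2NB$.

In Lemma 3 we now have $M\le2$ and $\nu_0\lesssim N$. The search cannot end before label $k$ appears, so $\mathbb P(n_0\le x)\le2xp_k\le2x/\nu_0$. This gives $\mathbb E\log_+(\nu_0/n_0)\le2$. The expected cost of Thread II is therefore $\lesssim\Lambda H+NB=F(\Lambda)$. ∎

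### D. Proof of Theorem 2

In this subsection and the next, fix a $\delta$-true estimator and an instance $P$ with $\mathbb EQ<\infty$. Let $\omega$ be the estimator's random seed.

The *$s$-blank run* uses the same $\omega$ and the same labels $X_{s'}$ for $s'\ne s$, but answers every query involving $s$ negatively. It need not stop. Let $\ell_s\in\{0,1,\dots,\infty\}$ be its number of queries involving $s$. Let $y^s_1,y^s_2,\dots$ be the labels of the successive partners of $s$.

The blank run is independent of $X_s$. The real run agrees with it until $s$ first receives a positive answer.

For a set $S$ of labels with $P(S)>0$, let $R(S)$ count the samples with label in $S$ that are compared with some other sample with label in $S$. Put $n(S)=\mathbb ER(S)/P(S)$.

**Lemma 4.** *For disjoint sets $S_1,\dots,S_J$ of positive mass,*
$$\sum_{l\le J}T_l\,n(S_l)\le\sum_s\mathbb E\,c(\ell_s)\le2\,\mathbb EQ.$$

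*Proof.* Condition on $\omega$ and all labels except $X_s$. For $a\le\ell_s$, the $a$-th blank query of $s$ also occurs in the real run if $X_s\notin\{y^s_1,\dots,y^s_{a-1}\}$. This has probability at least $T_a$. So $s$ takes part in at least $c(\ell_s)$ real queries in conditional expectation. Summing over $s$ counts each query twice, which gives the second inequality.

Sample $s$ is counted by $R(S)$ exactly when $X_s\in S$ and the list $y^s$ meets $S$. Indeed, when $X_s\in S$ the two runs agree until $s$ is first compared with a label in $S$. By independence,
$$n(S)=\sum_s\mathbb P(y^s\text{ meets }S).$$
The list meets at most $\ell_s$ of the disjoint sets, so the weights $T_l$ of the sets it meets sum to at most $c(\ell_s)$. ∎

Now let $P'$ be an instance that agrees with $P$ outside $S$ and has $\mathrm{KL}(P\|P')<\infty$. Consider an observer who is given $\omega$, the positions of the samples with label in $S$, and the labels of all other samples. This information has the same law under $P$ and $P'$.

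Whenever two samples with labels in $S$ are compared, the observer reads whichever of the two labels are still unread. This suffices to follow the entire run. The labels read, $Y_1,Y_2,\dots$, are successive independent draws from $P(\cdot|S)$, and $R(S)$ is a stopping time for them. Given the final view, the unread labels remain independent with law $P(\cdot|S)$. The same description holds under $P'$.

If an event $E$ is determined by the view and implies that the estimator stops, then

$$\mathbb P'(E)\ge\mathbb E\Big[\mathbf 1_E\prod_{t\le R(S)}\frac{p'_{Y_t}}{p_{Y_t}}\Big]. \tag{11}$$

For any event $E$ determined by the view, Wald's identity and data processing give, as in [11, Lemma 1],

$$n(S)\,\mathrm{KL}(P\|P')=\mathbb ER(S)\cdot\mathrm{KL}\big(P(\cdot|S)\,\|\,P'(\cdot|S)\big)\ge d\big(\mathbb P(E)\,\|\,\mathbb P'(E)\big). \tag{12}$$

Correctness of the output need not be determined by the view, since an output label may be unread. The next lemma deals with this.

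**Lemma 5.** *Suppose that $P$ and $P'$ as above have different sets of heavy labels. Suppose also that either these sets have different sizes, or $P(\cdot|S)$ and $P'(\cdot|S)$ are within total variation distance $4/5$. Then*
$$n(S)\,\mathrm{KL}(P\|P')\ge\log\frac1{24\delta}.$$

*Proof.* Given a view, let $q$ be the probability that the output is correct for $P$ when the unread labels are drawn from $P(\cdot|S)$. Define $q'$ likewise for $P'$. Both are zero if the run does not stop.

We claim that $q+q'\le1.8$. If the heavy sets have different sizes, or no output label is unread, then $qq'=0$. If at least two output labels are unread, condition on all but two of them. These two must form a prescribed pair of distinct labels, so $q,q'\le1/2$. In the remaining case exactly one is unread. The values making the output correct for $P$ and for $P'$ are disjoint, so $q+q'\le1+4/5$.

Let $E=\{q>0.9\}$. Markov's inequality applied to $1-q$ gives $\mathbb P(E)\ge1-10\delta$. On $E$ we have $q'<0.9$, so likewise $\mathbb P'(E)\le10\delta$. Apply (12) and the inequality $d(1-x\|x)\ge\log(1/(2.4x))$ from [11]. ∎

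*Proof of Theorem 2.* Let $J=\max\{1,\lfloor K/4\rfloor\}\ge K/7$. Choose distinct labels $i_1,\dots,i_J$ with $w_{i_l}=w_{(l)}$, breaking ties in favour of light labels.

If $K\le3$, set $S_1=[k]$. Here $p_{i_1}<1$, because $d(0\|\gamma)\le d(1\|\gamma)$.

If $K\ge4$, give label $i$ the weight $\min\{1,p_i/\gamma\}$. The labels other than $i_1,\dots,i_J$ have total weight at least $\kappa-J>3J-1$. From them we can greedily form disjoint finite sets $C_1,\dots,C_J$, each of weight in $[2,3)$ and hence of mass at least $2\gamma$. Set $S_l=\{i_l\}\cup C_l$.

Fix $l$, and write $p=p_{i_l}$ and $\Delta=|p-\gamma|$. Define $P'$ by moving the mass of $i_l$ to just across $\gamma$ and rescaling the rest of $S_l$ proportionally. All but countably many choices of the new mass leave no mass equal to $\gamma$. Let the new mass tend to $\gamma$ through such choices.

If $K\le3$, then $\mathrm{KL}(P\|P')\to d(p\|\gamma)$. If $K\ge4$, the limit is
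$$\psi(p,\gamma)+\psi(b,b+p-\gamma),\qquad b=P(C_l)\ge2\gamma.$$
For $p<\gamma$, (3) bounds the second term by $\Delta^2/(2\gamma)\le\psi(p,\gamma)$. For $p>\gamma$, it is at most $\min\{\Delta,\Delta^2/\gamma\}\le2\Delta^2/p\le4\psi(p,\gamma)$. The limit is thus always at most $5/w_{(l)}$.

We check the hypothesis of Lemma 5. If $p\le4\gamma$, the total variation distance tends to $\Delta/P(S_l)\le3/4$, since $P(S_l)\ge\max\{p,2\gamma\}$.

If $p>4\gamma$, then $d(p\|\gamma)\ge\psi(4\gamma,\gamma)>2\gamma$. By (3), every light label has larger $w_i$ than $i_l$ and so is among $i_1,\dots,i_{l-1}$. All other labels of $S_l$ are therefore heavy, and they gain mass. Hence $P'$ has exactly $m-1$ heavy labels.

Lemma 5 now gives $n(S_l)\ge\frac15w_{(l)}\log\frac1{24\delta}$. The sequence $T_lw_{(l)}$ is nonincreasing, so $\sum_{l\le J}T_lw_{(l)}\ge H/7$. Lemma 4 completes the proof. ∎

### E. Proof of Theorem 3

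We first show that adaptive comparisons cannot circumvent the coupon collector. Let $k<\infty$ and $D=\lceil k/4\rceil$. Let $U$ be a nonempty subset of the last $\lfloor k/2\rfloor$ labels, with $u=|U|$ and $p=\max_{i\in U}p_i$. The labels $D,\dots,\lceil k/2\rceil+1$ all have mass at least $p$, so

$$T_D\ge(D+1)p. \tag{13}$$

Call a sample *young* if it has so far taken part in fewer than $D$ queries, all answered negatively. Condition on $\omega$, the answers so far, and all labels except that of one young sample. Its label then has law $P$ conditioned to avoid fewer than $D$ values. By (13),

$$\text{it equals any given }i\in U\text{ with probability at most }1/(D+1). \tag{14}$$

Let $e_i$ be the total number of times that samples with label $i$ have so far appeared in queries. For $i\in U$, put
$$\phi_i=e^{-8e_i/D}\,\mathbf 1\{\text{all samples with label }i\text{ are young}\}.$$
Put $\phi_i=0$ for $i\notin U$, and $Z=\sum_i\phi_i$. The potential $Z$ starts at $u$ and never increases. Let $Z_{\rm end}$ be its final value.

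**Lemma 6.** $\ \mathbb P(Z_{\rm end}\le1/2)\,\log(1+u)\le320\,p\,\mathbb EQ/c(k)$.

*Proof.* Let $\rho_{s,a}$ be the value of $\phi_{X_s}/Z$ just before the $a$-th query involving $s$. Set it to zero if there is no such query or if $Z=0$. It vanishes for $a>D$.

A query lowers $Z$ by at most $2$. It therefore lowers $\log(2+Z)$ by at most the decrease of $Z$ divided by the previous value of $Z$. So the total decrease of $\log(2+Z)$ is at most

$$\sum_s\sum_{a\le D}\rho_{s,a}\Big(\frac8D+\mathbf 1\{a=D\}+\mathbf 1\{\text{the $a$-th query of $s$ is positive}\}\Big). \tag{15}$$

First we show that $\mathbb E\rho_{s,a}\le p\,\mathbb P(\ell_s\ge a)$. Condition on $\omega$ and all labels except $X_s$. If $\rho_{s,a}>0$, then $s$ is young, so the real run has agreed with the $s$-blank run and $\ell_s\ge a$.

Let $\phi_i^\circ$ and $Z^\circ$ be the potentials at that point of the blank run, in which $s$ carries no label. Giving $s$ the label $i$ can only lower $\phi_i^\circ$, and leaves the other terms unchanged. So $\rho_{s,a}\le\phi^\circ_{X_s}/Z^\circ$, whose average over $X_s$ is $\sum_{i\in U}p_i\phi_i^\circ/Z^\circ\le p$.

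Next we show that the last indicator in (15) contributes at most $\mathbb E\rho_{s,a}/D$. Condition on $\omega$ and the answers preceding the query. These determine the partner $s'$ and whether it is young. If it is not, a positive answer forces $\rho_{s,a}=0$.

If $s'$ is young, condition also on all labels except $X_{s'}$. We may assume $X_s\in U$. Among the possible values of $X_{s'}$, the value $X_s$ minimizes $\rho_{s,a}$, since it can lower only $\phi_{X_s}$, while any other value can lower only another term of $Z$. By (14) this value has probability at most $1/D$, as required.

The expectation of (15) is therefore at most
$$10p\sum_s\frac{\mathbb E\min\{\ell_s,D\}}D\le10p\sum_s\frac{\mathbb E\,c(\ell_s)}{c(D)}\le\frac{80\,p\,\mathbb EQ}{c(k)},$$
by Lemma 4 and $c(D)\ge c(k)/4$. On the event $Z_{\rm end}\le1/2$, the decrease is at least $\log\frac{2+u}{2.5}\ge\frac14\log(1+u)$. ∎

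*Proof of Theorem 3.* Call a label *big* if its mass exceeds $4\gamma$. By (3), every other label has $w_i\ge1/(18\gamma)$. If at least $K/2$ labels are not big, then $H\ge B/(36\gamma)$ and Theorem 2 gives the result.

We may thus assume that $k<\infty$ and that the number $g$ of big labels exceeds $k-K/2\ge k/2$. Since $c(k)\ge B$, it suffices to prove
$$\mathbb EQ\gtrsim c(k)\min\{L/\gamma,N\}.$$

Because $\log(1+k)\le2\log(1+\lfloor k/2\rfloor)$, there is $r\le\lfloor k/2\rfloor$ with $\log(1+r)/p_{k+1-r}\ge N/2$. If $p_k=0$, take $r=1$. Among the last $r$ labels, choose $\lceil r/2\rceil$ that are all heavy or all light. Note that $\log(1+\lceil r/2\rceil)\ge\frac12\log(1+r)$.

**Case 1: the chosen labels are heavy.** Let $U$ consist of them. If the output is correct and $Z_{\rm end}>0$, then some output sample is young and has its label in $U$.

Let $E_s$ be the event that $s$ is output, $s$ is young at the end, and the other outputs carry, once each, exactly the heavy labels other than one label $i\in U$. This event is determined by $\omega$, the answers, and the labels other than $X_s$. On $E_s$, the output is correct only if $X_s=i$. So (14) gives
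$$\mathbb P(E_s,\text{ correct})\le\mathbb P(E_s,\text{ incorrect}).$$

An incorrect outcome lies in at most two of the events $E_s$. Indeed, $s$ must be either the only light output or one of the only two outputs that share a label. Summing over $s$ gives $\mathbb P(\text{correct},Z_{\rm end}>0)\le2\delta$.

Hence $\mathbb P(Z_{\rm end}=0)\ge1-3\delta$, and Lemma 6 gives $\mathbb EQ\gtrsim c(k)N$.

**Case 2: the chosen labels are light.** Let $U$ consist of
$$u=\min\{\lceil r/2\rceil,\lfloor\delta^{-1/4}/2\rfloor\}\ge1$$
of them. If the second term attains the minimum, then $1+u\ge\max\{2,\delta^{-1/4}/2\}\ge\delta^{-1/8}$. As $p<\gamma$, in either case
$$\log(1+u)/p\ge\min\{N/4,\ L/(8\gamma)\}.$$
Lemma 6 thus finishes the proof if $\mathbb P(Z_{\rm end}\le1/2)\ge1/2$. Assume instead that $\mathbb P(Z_{\rm end}>1/2)>1/2$. This includes the case $p=0$.

For $i\in U$ and a big label $j$, let $P'$ move mass $2\gamma$ from $j$ to $i$. Then $P'$ has $m+1$ heavy labels, so under $P'$ the output has size $m$ with probability at most $\delta$.

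In (11) with $S=\{i,j\}$, every factor is at least $1-2\gamma/p_j\ge e^{-4\gamma/p_j}$. With $x_j=p_jL/(8\gamma)>L/2$, this gives
$$\mathbb P\big(\text{the output has size }m,\ R(\{i,j\})\le x_j\big)\le\delta e^{L/2}=\sqrt\delta .$$
So for each big $j$, outside an event of probability at most $\delta+u\sqrt\delta<0.17$,

$$R(\{i,j\})>x_j\quad\text{for all }i\in U. \tag{16}$$

On the event $Z_{\rm end}>1/2$, choose $I\in U$ with final value $\phi_I>1/(2u)$. No two samples with label $I$ were compared, and
$$e_I<\tfrac D8\log(2u)\le DL/32.$$
Since $D\le g$, for at least three quarters of the big labels $j$ there were at most $L/8$ comparisons between labels $I$ and $j$. For such $j$ we have $R(\{I,j\})\le R(\{j\})+L/4$. If (16) also holds, then $R(\{j\})\ge x_j/2$.

Let $\pi_j=\mathbb P(R(\{j\})\ge x_j/2)$. We have shown that the average of $\pi_j$ over the big labels is at least $\frac12\cdot\frac34-0.17>\frac15$. Also
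$$n(\{j\})\ge\frac{\pi_jx_j}{2p_j}=\frac{\pi_jL}{16\gamma}.$$
Apply Lemma 4 to the big singletons, ordered by decreasing $\pi_j$. Since $T_l$ is also nonincreasing, Chebyshev's sum inequality gives
$$2\,\mathbb EQ\ge\frac{c(g)}5\cdot\frac L{16\gamma}\ge\frac{c(k)L}{160\gamma}.\qquad ∎$$
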